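# The Cost of a Starting Point in Convex Quadratic Programming: Tight Bounds for Deterministic Black-Box Newton Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interior point method can be started from any strictly feasible primal-dual pair, but the usual iteration bounds deteriorate when the pair is badly centered. We determine how much of this loss is unavoidable. We consider deterministic methods that access the real matrices of a convex quadratic program only through exact solutions of Newton systems, with arbitrary positive definite weight matrices and right hand sides. Other work is not counted.

Let $w_1^2\le\dots\le w_n^2$ be the initial complementarity products divided by their mean. For large $n$ and every $w$, the worst-case number of systems needed to reduce the duality gap by a factor $\varepsilon\le 1/2$ is, within absolute constant factors,
$$\min_{0\le k\le n}\Big\{k+\sum_{j=1}^{n-k}\frac1{\sqrt j}\,\log^+\frac1{\varepsilon w_{k+j}^2}\Big\}.$$
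The lower bound already holds for linear programs, and an algorithm with diagonal weights attains it. We also show that a search direction left open by den Hertog, Roos and Terlaky gives an iteration bound polynomial in $n$, $1/w_1$ and $\log(1/\varepsilon)$.

## 1. INTRODUCTION

The standard complexity bounds for interior point methods in linear programming (LP) and convex quadratic programming (QP) assume a start near the central path. The point that is actually available is often of a different kind. This is the basic difficulty of warm starts (see, *e.g.*, Yildirim and Wright [13]).

For a strictly feasible pair $(x^0,z^0)$, put
$$\beta=\frac{(x^0)^Tz^0}{n},\qquad w_i=\sqrt{x_i^0z_i^0/\beta},\qquad \pi=\min_i w_i .$$
We number the variables so that $w_1\le\dots\le w_n$. Several bounds are known on the number of iterations that reduce the gap by a factor $\varepsilon$.

1. *Weighted path-following methods*: Den Hertog, Roos and Terlaky [4] follow the weighted trajectory through the starting point and need $O((\sqrt n/\pi)\log(1/\varepsilon))$ iterations for QP. They identify the dependence on the start as the drawback of the approach. They also observe that other weights and parameters in their linear system give other algorithms, and suggest studying these.

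2. *Potential reduction methods*: The analysis of Kojima, Mizuno and Yoshise [6] gives $O(\sqrt n\log(1/\varepsilon)+\sum_i\log(1/w_i))$ iterations.

3. *Target-following methods*: Mizuno [9] and Jansen, Roos, Terlaky and Vial [5] let the weights change. This leads to $O(\sqrt n\log(w_n/(\pi\varepsilon)))$ iterations. The scaling technique of Atkinson and Vaidya [2] is related.

The lower bounds of Todd and Ye [11], Deza, Nematollahi and Terlaky [3], Allamigeon et al. [1] and Zong, Lee and Yue [14] concern methods that use certain directions or stay near a central path. They do not exclude that a better choice of weights makes a bad start harmless.

This paper gives the worst-case cost of every starting point. We admit all deterministic methods that see the matrices only through exact solutions of Newton systems, and we count only these systems. There is no neighborhood condition, and the weight matrix need not be diagonal. For $0<\varepsilon\le1/2$ and $n$ above an absolute constant, the optimal number of systems is of the order
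$$\Psi(w,\varepsilon)=\min_{0\le k\le n}\Big\{k+\sum_{j=1}^{n-k}\frac1{\sqrt j}\,\log^+\frac1{\varepsilon w_{k+j}^2}\Big\},\tag{1}$$
where $\log^+=\max\{0,\log\}$.

Thus the cost is governed by the whole distribution of the weights. If $l$ weights are below $1/2$, they cost only $O(l)$ extra systems, however small they are. In this situation all three bounds above tend to infinity as $\pi\to0$. On the other hand, if half of the weights equal $\pi$, then merely halving the gap costs order $\min\{n,\sqrt n\log(2/\pi)\}$ systems.

The algorithm first treats the smallest weights in a problem of low dimension and then uses the target-following steps of [5, 9]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [10]. Each system is answered by making two constraints and two variables redundant. What remains is a problem of the same kind, whose weights have moved by a constant multiple of a short step. Redundant constraints were used to slow down path following in [3], and the outer layer of our construction is modelled on the self-dual embedding of Ye, Todd and Mizuno [12].

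The lower bound does not cover randomized methods, such as that of Lee and Sidford [7]. Nor does it cover methods that read the matrix, such as the recent strongly polynomial algorithms for LP (see [8]).

Section 2 defines the model and the algorithm. The estimates for both bounds are collected in Section 3, and the main theorems are proved in Section 4. Section 5 answers a question from [4] about the direction with an unweighted ellipsoid.

## 2. QP, NEWTON CALLS AND MOVING TARGETS

The primal and dual problems are

(QP) $\quad\min\{c^Tx+\frac12x^TQx:\ Ax=b,\ x\ge0\}$,

(QD) $\quad\max\{b^Ty-\frac12x^TQx:\ A^Ty-Qx+z=c,\ z\ge0\}$.

Here $A$ is a real $m\times n$ matrix of rank $m$, and $Q$ is symmetric positive semidefinite. The gap of a feasible triple is $x^Tz$. Products, quotients, powers and maxima of vectors are taken componentwise. The all one vector is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. We write $X=\operatorname{diag}(x)$, and similarly $Z$ and $W$.

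In a **Newton call**, one chooses a symmetric positive definite $H$ and vectors $r,d$, and receives the exact solution of
$$\begin{pmatrix}Q+H&-A^T\\A&0\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}=\begin{pmatrix}r\\d\end{pmatrix}.\tag{2}$$
The system of [4] has $H=\vartheta W^2X^{-2}$ and $d=0$. The primal-dual system has $H=X^{-1}Z$. Each corrector step is a further call.

A **method** receives $b$, $c$, a strictly feasible triple $(x^0,y^0,z^0)$ and $\varepsilon\in(0,1/2]$. It has no other access to $A$ and $Q$ than Newton calls. Each call is an arbitrary deterministic function of the input and the earlier answers. The method must return a feasible triple with $x^Tz\le\varepsilon(x^0)^Tz^0$.

For fixed $(x^0,z^0)$, consider the least number of calls with which some method succeeds on all problems having this start. The substitution $x\to Dx$, $y\to\gamma y$, $z\to\gamma D^{-1}z$, with $D$ positive diagonal and $\gamma>0$, maps problems to problems and calls to calls. Hence this number depends only on $w$ and $\varepsilon$. We denote it by $\mathcal C(w,\varepsilon)$. From now on $\beta=1$, so that $x^0z^0=w^2$ and $\|w\|^2=n$.

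Let $\mathcal M$ be the space of directions $(\Delta x,\Delta z)$ with $A\Delta x=0$ and $\Delta z=Q\Delta x-A^T\Delta y$ for some $\Delta y$. The vector $\Delta y$ is carried along without mention. On $\mathcal M$,
$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0.\tag{3}$$
A call with $d=0$ gives the unique element of $\mathcal M$ with $H\Delta x+\Delta z=r$.

A strictly feasible pair is **close** to a target $v>0$ if
$$\|xz-v^2\|_1\le\tfrac14(\min v)^2 .$$
A **step** toward $v$ adds to $(x,z)$ the element of $\mathcal M$ with $z\Delta x+x\Delta z=v^2-xz$. It costs one call.

**Algorithm (QPS)**

*Input:* A strictly feasible triple with weights $w$, and $\varepsilon\in(0,1/2]$.

**begin**

> Let $k^*$ attain the minimum in (1).
>
> *Phase 1.* If $0<k^*\le n/8$, apply the procedure of Lemma 4 with $k=2k^*$. If $k^*>n/8$, obtain a basis of $\mathcal M$ from the $n$ calls $(I,e_i,0)$, and compute all later steps from this basis.
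>
> *Phase 2.* With $v=\sqrt{xz}$, move the target from $v$ to $\max(v,e)$ as in Lemma 3.
>
> *Phase 3.* **while** $x^Tz>\varepsilon n$ **do** multiply the target by $1-1/(12\sqrt{3n})$ and take a step.

**end**

## 3. ESTIMATES AND AUXILIARY LEMMAS

We begin with an integral form of (1). Write $N_v(s)=\#\{i:v_i\le s\}$ and $N=N_w$, and put
$$J_k=\int_0^{\varepsilon^{-1/2}}\sqrt{(N(s)-k)_+}\,\frac{ds}s .$$

LEMMA 1. *The sum in* (1) *lies between $2J_k$ and $4J_k$. If $k\le n/8$, then $J_k\ge\frac1{12}\sqrt n\log(1/\varepsilon)$.*

PROOF. The quantity $\sqrt{(N(s)-k)_+}$ is the sum of $\sqrt j-\sqrt{j-1}$ over all $j\ge1$ with $w_{k+j}\le s$. Hence
$$J_k=\frac12\sum_{j=1}^{n-k}(\sqrt j-\sqrt{j-1})\log^+\frac1{\varepsilon w_{k+j}^2}.$$
The first claim follows from $1/(2\sqrt j)\le\sqrt j-\sqrt{j-1}\le1/\sqrt j$.

For $s\ge\varepsilon^{-1/4}$, at most $n/s^2\le n/\sqrt2$ weights exceed $s$. If $k\le n/8$, this gives $N(s)-k\ge n/8$. Integration over $[\varepsilon^{-1/4},\varepsilon^{-1/2}]$ proves the second claim. □

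The next three lemmas serve the upper bound. The first is a standard target-following estimate (cf. [5, 9]).

LEMMA 2. *If $(x,z)$ is close to $v$ and $\|\tilde v-v\|\le\frac1{12}\min v$, then one step toward $\tilde v$ gives a strictly feasible pair close to $\tilde v$.*

PROOF. Let $\nu=\min v$ and $\tilde\nu=\min\tilde v$. Since $\tilde v\ge\frac{11}{12}v$,
$$\Big\|\frac{xz-\tilde v^2}{\tilde v}\Big\|\le\frac{\nu^2}{4\tilde\nu}+\frac{23}{11}\cdot\frac\nu{12}\le\frac{59}{132}\nu\le\frac{\tilde\nu}2 .$$
In particular $xz\ge\tilde v^2/2$. Put $p=\sqrt{z/x}\,\Delta x$ and $q=\sqrt{x/z}\,\Delta z$. Then $p+q=(\tilde v^2-xz)/\sqrt{xz}$, and (3) gives
$$\|p\|^2+\|q\|^2\le\|p+q\|^2\le\tilde\nu^2/2 .$$
The new products are $\tilde v^2+pq$, and $\|pq\|_1\le\tilde\nu^2/4$. Moreover $|\Delta x_i|/x_i=|p_i|/\sqrt{x_iz_i}\le1$, and likewise for $z$. So the new pair is nonnegative. Its products are positive, hence it is positive. □

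LEMMA 3. *Let $(x,z)$ be strictly feasible, $v=\sqrt{xz}$ and $s_0>0$. A pair close to $\max(v,s_0e)$ is reached in at most $19\int_0^{2s_0}\sqrt{N_v(s)}\,ds/s$ steps.*

PROOF. Pass through the targets $\max(v,se)$ for $s=2^{-l}s_0,\dots,s_0/2,s_0$, where $l$ is so large that the first target is $v$. The segment between the targets for $s/2$ and $s$ has length at most $\frac s2\sqrt{N_v(s)}$, and all entries along it are at least $s/2$. By Lemma 2 it takes at most
$$\big\lceil12\sqrt{N_v(s)}\big\rceil\le13\sqrt{N_v(s)}\le19\int_s^{2s}\sqrt{N_v(\tau)}\,\frac{d\tau}\tau$$
steps. Now sum over the levels $s$. □

LEMMA 4. *Let $1\le k<n$ and $\omega=\min\{w_{k+1},1\}$. With $k$ calls, all having the same diagonal $H$, one can find a strictly feasible pair for which $v=\sqrt{xz}$ satisfies*
$$v_i\ge\frac\omega{4\sqrt k}\ \ (i\le k),\qquad v_i\ge\frac{w_i}2\ \ (i>k),\qquad\|v\|^2\le n+1 .$$

PROOF. The calls with $H=\operatorname{diag}(z^0/x^0)$, $d=0$ and $r=e_1,\dots,e_k$ give a basis of
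$$\mathcal M_k=\{(\Delta x,\Delta z)\in\mathcal M:\ z_i^0\Delta x_i+x_i^0\Delta z_i=0\text{ for }i>k\}.$$
For a direction in $\mathcal M_k$ and $i>k$, put $u_i=\Delta x_i/x_i^0=-\Delta z_i/z_i^0$. By (3),
$$\sum_{i\le k}\Delta x_i\Delta z_i\ \ge\ \sum_{i>k}w_i^2u_i^2\ \ge0.\tag{4}$$

We move in $(x^0,z^0)+\mathcal M_k$ and look only at the first $k$ coordinate pairs. When these are positive, the linear map from $\mathcal M_k$ to $\mathbb R^k$ given by $(z_i\Delta x_i+x_i\Delta z_i)_{i\le k}$ is injective by (4), and so it is bijective. Thus steps for this small problem exist and need no calls. Lemmas 2 and 3 apply to it, with (4) in place of (3).

Use Lemma 3 with $s_0=\omega/(2\sqrt k)$. Either no step is taken, or the smallest entry of the final target is $s_0$. In both cases $x_iz_i\ge\frac34s_0^2$ for $i\le k$, and
$$\sum_{i\le k}|x_iz_i-w_i^2|\le(k+\tfrac14)s_0^2\le\tfrac5{16}\omega^2 .\tag{5}$$

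It remains to check the other coordinates. For $i\le k$, the arithmetic-geometric mean inequality gives
$$(x_i-x_i^0)(z_i-z_i^0)\le(\sqrt{x_iz_i}-w_i)^2\le|x_iz_i-w_i^2| .$$
Apply (4) to the total displacement. With (5) and $w_i\ge\omega$, we get $u_i^2\le5/16$ for $i>k$. Hence $x_i,z_i>0$, and $x_iz_i=w_i^2(1-u_i^2)$ lies in $[w_i^2/4,w_i^2]$. The bound on $\|v\|$ now follows from (5). □

The procedure also solves $O(\sqrt k\log(2/\pi))$ linear systems of order $k$. They require no access to $A$ or $Q$ and are not calls.

We turn to the lower bound. For $Q=0$ and $d=0$, a call decomposes $r$ as $Hp+q$, with $p\in\ker A$ and $q\perp\ker A$. The next lemma shows that the two parts can always be given large entries of both signs, at positions taken from a prescribed set of constant size.

LEMMA 5. *Let $H$ be positive definite, $r$ a vector, and $G$ a set of $400$ indices. There are distinct $i_1,\dots,i_4\in G$ and vectors $p,q$ such that*
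$$p^Tq=0,\qquad\|p\|,\|q\|\le4,\qquad q_{i_1},\,-q_{i_2},\,p_{i_3},\,-p_{i_4}\ge\tfrac12,$$
*and $r$ is a linear combination of $Hp$ and $q$.*

PROOF. We may assume $r\ne0$, since for $r=0$ the vectors obtained from any other $r$ will do. For $\lambda>0$, the matrix $\Gamma=(I+\lambda H)^{-1}(I-\lambda H)$ is symmetric and has norm less than one. It tends to $I$ as $\lambda\to0$ and to $-I$ as $\lambda\to\infty$. By continuity, we can choose $\lambda$ and split $G$ into two sets $G^-,G^+$ of size $200$, with $\Gamma_{ii}\le0$ on $G^-$ and $\Gamma_{ii}\ge0$ on $G^+$. Let $g$ be the unit vector along $(I+\lambda H)^{-1}r$.

Choose independent uniformly random pairs $\{i_1,i_2\}\subset G^-$ and $\{i_3,i_4\}\subset G^+$, and let $S$ be their union. An index of $G$ lies in $S$ with probability $10^{-2}$. Two given indices both do so with probability at most $10^{-4}$. The rows of $\Gamma$ have norm at most one, so the sum of $\Gamma_{ij}^2$ over $i<j$ in $G$ is at most $200$. Hence some choice satisfies
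$$\sum_{i,j\in S,\ i<j}\Gamma_{ij}^2+\sum_{i\in S}g_i^2\le0.03 .$$

Put $u=e_{i_1}-e_{i_2}+e_{i_3}-e_{i_4}$. The roots of the equation $\|\Gamma u+sg\|^2=4$ have product $\|\Gamma u\|^2-4\in[-4,0)$. So there is a real root with $0<|s|\le2$. Let $u'=\Gamma u+sg$. By the Cauchy–Schwarz inequality,
$$|u_i'-\Gamma_{ii}u_i|\le\sqrt{7\cdot0.03}<\tfrac12\qquad(i\in S).$$

Take $p=u+u'$ and $q=u-u'$. Since $\|u\|=\|u'\|=2$, they are orthogonal and have norm at most $4$. The four inequalities follow from the signs of the $\Gamma_{ii}$. Finally, $\lambda Hp-q=s(I+\lambda H)g$ is a nonzero multiple of $r$. □

These four coordinates can now be eliminated at a small cost in the weights.

LEMMA 6. *There is an absolute constant $K$ with the following property. Let $R$ be a set of at least $400$ indices, let $v\in\mathbb R^R$ be positive, and let $\nu$ be its $400$th smallest entry. For every positive definite $H$ on $\mathbb R^R$ and every $r\in\mathbb R^R$, there are a set $\tilde R\subset R$ with $|\tilde R|=|R|-4$, a vector $\tilde v\ge v_{\tilde R}$ with*
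$$\|\tilde v-v_{\tilde R}\|\le K\nu,$$
*and injective linear maps $\phi,\phi':\mathbb R^{\tilde R}\times\mathbb R^2\to\mathbb R^R$ such that*

(a) *$\phi(x,\xi)^T\phi'(z,\eta)=x^Tz$ for all arguments;*

(b) *$r=H\phi(0,\xi)+\phi'(0,\eta)$ for some $\xi,\eta$;*

(c) *for every $x\ge\tilde v$ there are $\xi,\eta$ with $\phi(x,\xi)\ge v$ and $\phi'(x,\eta)\ge v$.*

PROOF. Apply Lemma 5 to the positions of the $400$ smallest entries of $v$. In this proof, the subscripts $1,2,3$ on a vector denote its blocks on $\{i_1,i_2\}$, on $\{i_3,i_4\}$ and on the remaining set $\tilde R$. Superscripts $\pm$ denote positive and negative parts. Fix $j\in\tilde R$ and define the two-column matrices
$$C=\Big[\frac{p_3^-+e_j}{|p_{i_3}|},\ \frac{p_3^++e_j}{|p_{i_4}|}\Big],\qquad D=\Big[\frac{q_3^-+e_j}{|q_{i_1}|},\ \frac{q_3^++e_j}{|q_{i_2}|}\Big].$$
They are nonnegative, their columns have norm at most $10$, and their entries in row $j$ are at least $1/4$. Also $Cp_2=-p_3$ and $Dq_1=-q_3$.

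Let $h=C^Tq_3-q_2$. From $p^Tq=0$ we get $h^Tp_2=q_1^Tp_1$. Therefore the $2\times2$ matrix
$$E=\frac{p_1p_2^T}{\|p_2\|^2}+\frac{q_1h^T}{\|q_1\|^2}-\frac{(q_1^Tp_1)\,q_1p_2^T}{\|q_1\|^2\|p_2\|^2}$$
satisfies $Ep_2=p_1$ and $E^Tq_1=h$. Put $F=-E^T-C^TD$, so that $Fq_1=q_2$. Since $\|p_2\|^2,\|q_1\|^2\ge1/2$, the entries of $E$ and $F$ are bounded in modulus by an absolute constant $K_0$. Define
$$\phi(x,\xi)=(D^Tx+E\xi,\ \ \xi,\ \ x-C\xi),$$
$$\phi'(z,\eta)=(\eta,\ \ C^Tz+F\eta,\ \ z-D\eta).$$

Both maps are injective. Their inner product is $x^Tz+\xi^T(E^T+F+C^TD)\eta=x^Tz$, which is (a). We have $\phi(0,p_2)=p$ and $\phi'(0,q_1)=q$, so (b) follows from Lemma 5.

For (c), put
$$\tilde v=v_3+Cv_2+Dv_1+(8K_0+4)\nu e_j .$$
The entries of $v_1$ and $v_2$ are at most $\nu$, so $K=8K_0+44$ gives the norm bound. Let $x\ge\tilde v$ and $\xi=v_2$. The second block of $\phi(x,\xi)$ is $v_2$, and the third is at least $v_3$. Each entry of the first block is at least $x_j/4-2K_0\nu\ge\nu$. The same argument applies to $\phi'$ with $\eta=v_1$. □

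## 4. COMPLEXITY ANALYSIS OF ALGORITHM (QPS) AND THE MATCHING LOWER BOUND

THEOREM 1. *For every convex QP, every strictly feasible start and $0<\varepsilon\le1/2$, Algorithm (QPS) reduces the gap by the factor $\varepsilon$ with $O(\Psi(w,\varepsilon))$ calls. All of them have diagonal $H$ and $d=0$.*

PROOF. In every case Phase 2 starts with $\|v\|^2\le n+1$. Its final target has entries at least $1$ and squared norm at most $3n$. Hence Lemma 2 applies to each step of Phase 3. The gap of a close pair is at most $5/4$ times the squared norm of its target. So Phase 3 ends within $\lceil6\sqrt{3n}\log(4/\varepsilon)\rceil$ steps.

If $k^*>n/8$, only $n<8\Psi$ calls are made. Let $k^*\le n/8$. By Lemma 1, each of $k^*$, $J_{k^*}$ and $\sqrt n\log(1/\varepsilon)$ is $O(\Psi)$. This accounts for Phases 1 and 3. By Lemma 3, it remains to bound $\int_0^2\sqrt{N_v(s)}\,ds/s$.

If $k^*=0$, then $v=w$ and the integral is at most $J_0+\sqrt n\log2$. Otherwise let $k=2k^*$, and split the range using Lemma 4.

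- For $s<\omega/2$ we have $N_v(s)\le k$, and $N_v(s)=0$ for $s<\omega/(4\sqrt k)$. This part contributes at most $\sqrt k\log(2\sqrt k)\le k$.
- For $\omega/2\le s<1/2$ we have $2s\ge\omega=w_{k+1}$. Hence $N_v(s)\le N(2s)\le2(N(2s)-k^*)$, and this part contributes at most $\sqrt2J_{k^*}$.
- The interval $[1/2,2]$ contributes at most $\sqrt n\log4$.

The total is $O(\Psi)$. □

The lower bound is proved for an easier task, namely locating the optimal value of an LP.

THEOREM 2. *Fix a start $(x^0,z^0)$ with weights $w$. Let $0<\varepsilon\le1/2$, $t\ge1$ and $2t+2\le m\le n/2$. Suppose that a deterministic procedure, for every LP with $m$ equations and this strictly feasible start, makes at most $t-1$ calls and returns an interval of length at most $\varepsilon(x^0)^Tz^0$ containing the optimal value. Then*
$$\Psi(w,\varepsilon)\le402+(4+56K)\,t.\tag{6}$$

PROOF. Put $k=4t+402$. Since $\Psi\le n$, we may assume $k\le n$. We may also assume that exactly $t-1$ calls are made. We construct two LPs that give the same input and the same answers.

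*Step 1. The outer layer.* Let $R_0=\{3,\dots,n\}$, $v=v^0=w_{R_0}$ and $\sigma=\|v\|^2$. Then $n-2\le\sigma\le n$. After scaling,
$$x^0=(w_1^2,\,1,\,v),\qquad z^0=(1,\,w_2^2,\,v).$$
Take $Q=0$, $c=z^0$ and $y^0=0$. For $u\in\mathbb R^{R_0}$ and $\tau\in\mathbb R$, define
$$\Phi_0(u,\tau)=(\tau,\ \ v^Tu-\sigma\tau/2,\ \ u-\tau v),$$
$$\Phi_0'(u,\tau)=(v^Tu-\sigma\tau/2,\ \ \tau,\ \ u-\tau v).$$

After $i$ rounds we shall have a set $R_i$ of $n-4i-2$ indices, a positive vector $v^i\in\mathbb R^{R_i}$, and injective linear maps $\Phi_i,\Phi_i':\mathbb R^{R_i}\times\mathbb R^{2i+1}\to\mathbb R^n$ with
$$\Phi_i(u,\zeta)^T\Phi_i'(u',\zeta')=u^Tu'.\tag{7}$$
For $i=0$, (7) is checked by expansion.

Call $\mathcal L$ *admissible after round $i$* if $\mathcal L=\Phi_i(\mathcal K\times\mathbb R^{2i+1})$ for a subspace $\mathcal K\subset\mathbb R^{R_i}$. By (7) and a dimension count,
$$\mathcal L^\perp=\Phi_i'(\mathcal K^\perp\times\mathbb R^{2i+1}).$$
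The intersection of all these complements is $\mathcal Z_i=\Phi_i'(\{0\}\times\mathbb R^{2i+1})$, of dimension $2i+1$.

*Step 2. One round.* Round $i$ receives a pair $(H,r)$. Let $f(p)=\frac12p^THp-r^Tp$. Since $\Phi_{i-1}$ is injective,
$$\tilde f(u):=\min_\zeta f(\Phi_{i-1}(u,\zeta))=\tfrac12u^T\tilde Hu-\tilde r^Tu+\text{const}$$
with $\tilde H$ positive definite. Apply Lemma 6 to $(R_{i-1},v^{i-1},\tilde H,\tilde r)$. Denote its $\tilde R,\tilde v,\nu$ by $R_i,v^i,\nu_i$. Put
$$\Phi_i(u,(\xi,\zeta))=\Phi_{i-1}(\phi(u,\xi),\zeta),$$
and define $\Phi_i'$ in the same way from $\Phi'_{i-1}$ and $\phi'$. Property (a) preserves (7).

Let $\mathcal L$ be admissible after round $i$. It was also admissible before, with the subspace $\phi(\mathcal K\times\mathbb R^2)$. Take $\xi,\eta$ from (b). This subspace contains $\phi(0,\xi)$, and by (a) it is orthogonal to $\phi'(0,\eta)$. Thus (b) says that $\phi(0,\xi)$ minimizes $\tilde f$ on it.

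Consequently the minimizer $p$ of $f$ on $\mathcal L$ is the same for all admissible $\mathcal L$. The vector $q=r-Hp$ is orthogonal to all of them, so $q\in\mathcal Z_i$. The round returns $(p,q)$.

*Step 3. Answering the calls.* The matrix $A^T$ will be an isometry of $\mathbb R^m$ onto $\mathcal L^\perp$. After round $i\ge1$, only its restriction $U:Y\to\mathcal Z_i$ to a subspace $Y$ of dimension at most $2i-1$ has been fixed.

Round 1 is applied to $(I,x^0)$ and gives $x^0=p+q$. Choose $U$ with range $\mathbb Rq$, and give the procedure $b=U^{-1}q$.

Suppose that a call $(H,r,d)$ arrives after round $i$. We answer it as follows.

1. Extend $U$ isometrically to $Y+\mathbb Rd$, with values in $\mathcal Z_i$. This is possible because $\dim Y<\dim\mathcal Z_i$.
2. Apply round $i+1$ to $(H,\,r-HUd)$, obtaining $(p,q)$.
3. Extend $U$ isometrically by at most one more dimension, so that its range contains $q$. This is possible because $2i<m$.
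4. Return $\Delta x=Ud+p$ and $\Delta y=-U^{-1}q$.

After round $t$, take any admissible $\mathcal L$ of codimension $m$, and extend $U$ to an isometry $A^T$ of $\mathbb R^m$ onto $\mathcal L^\perp$. Then $AA^T=I$ and $\ker A=\mathcal L$. It follows that $Ax^0=b$ and that every answer solves (2). So the procedure returns the same interval for all LPs obtained in this way.

*Step 4. Two optimal values.* Let $\Lambda=\|v^t\|^2$. Start from $v^t$ and apply property (c) in the rounds $t,t-1,\dots,1$. This gives vectors $\bar x,\bar z\ge v$ and $\xi,\eta\in\mathbb R^{2t}$ such that, for all $\tau$,
$$\Phi_0(\bar x,\tau)=\Phi_t(v^t,(\xi,\tau)),\qquad\Phi_0'(\bar z,\tau)=\Phi_t'(v^t,(\eta,\tau)).$$
By (7), $\bar x^T\bar z=\Lambda$. Hence both $v^T\bar x$ and $v^T\bar z$ lie in $[\sigma,\Lambda]$.

For $\mathcal L$ to have codimension $m$, the subspace $\mathcal K$ must have codimension $m-2t-1\ge1$ and dimension $n-m-2t-1\ge1$. We can therefore choose a first LP with $v^t\in\mathcal K$ and a second with $v^t\in\mathcal K^\perp$. Put
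$$\theta=\frac{\sigma/2-1}{v^T\bar x-\sigma/2}>0,\qquad\delta=\frac{(\sigma/2-1)^2}{\Lambda-\sigma/2}.$$

In the first LP, the point
$$x=x^0+\Phi_0(\theta\bar x,1+\theta)=\big(w_1^2+1+\theta,\ \ 0,\ \ \theta(\bar x-v)\big)$$
is feasible. Its value is
$$c^Tx=w_1^2+\sigma/2-\theta(\sigma/2-1)\le w_1^2+\sigma/2-\delta .$$

In the second LP, the same construction with $\Phi_0'$ and $\bar z$ gives a dual feasible $z$ with $(x^0)^Tz\le w_2^2+\sigma/2-\delta$. Since $n=w_1^2+w_2^2+\sigma$, its dual value is
$$b^Ty=(x^0)^T(z^0-z)\ge w_1^2+\sigma/2+\delta .$$

The interval contains both optimal values, so $2\delta\le\varepsilon n$. As $n\ge400$, this yields
$$\Lambda-\sigma\ge\frac{(\sigma-2)^2}{2\varepsilon n}-\frac\sigma2\ge\frac n{2\varepsilon}\big((1-4/n)^2-\varepsilon\big)\ge0.24\,\frac n\varepsilon .$$
Lemma 6 gives $\|v^i\|\le\|v^{i-1}\|+K\nu_i$. Using $\sigma\le n$ and $\varepsilon\le1/2$, we obtain
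$$K\sum_{i=1}^t\nu_i\ge\sqrt\Lambda-\sqrt\sigma\ge\sqrt{\frac n\varepsilon}\,\big(\sqrt{\varepsilon+0.24}-\sqrt\varepsilon\big)\ge\frac17\sqrt{\frac n\varepsilon}.\tag{8}$$

*Step 5. Counting the rounds.* We claim that, for $0<s\le\varepsilon^{-1/2}$,
$$s\sqrt{(N(s)-k)_+}\le7K\sum_{i:\ \nu_i\le2s}\nu_i .\tag{9}$$
If all $\nu_i\le2s$, this follows from (8).

Otherwise let $j$ be the first round with $\nu_j>2s$. Then fewer than $400$ entries of $v^{j-1}$ are at most $2s$, and at most $4t+2$ indices lie outside $R_{j-1}$. So at least $N(s)-k$ entries have risen from at most $s$ to more than $2s$. Therefore
$$s\sqrt{(N(s)-k)_+}\le\|v^{j-1}-v_{R_{j-1}}\|\le K\sum_{i<j}\nu_i,$$
which proves (9).

Divide (9) by $s^2$ and integrate:
$$J_k\le7K\sum_{i=1}^t\nu_i\int_{\nu_i/2}^\infty\frac{ds}{s^2}=14Kt .$$
By Lemma 1, $\Psi\le k+4J_k$. This is (6). □

THEOREM 3. *There are absolute constants $\kappa$ and $n_0$ such that, in the deterministic model of Section 2,*
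$$\Psi(w,\varepsilon)/\kappa\ \le\ \mathcal C(w,\varepsilon)\ \le\ \kappa\,\Psi(w,\varepsilon)$$
*for all $n\ge n_0$, all weights $w$ and all $0<\varepsilon\le1/2$. The same holds if only linear programs are admitted.*

PROOF. The upper bound is Theorem 1. For an LP, the output of a method gives the interval $[b^Ty,c^Tx]$. Let $t=\mathcal C+1$ and $m=\lfloor n/2\rfloor$. If $2t+2\le m$, then (6) holds by Theorem 2. Otherwise it holds because $\Psi\le n\le4t+3$.

By Lemma 1,
$$\Psi\ge\min\{n/8,\ \tfrac16\sqrt n\log(1/\varepsilon)\}.\tag{10}$$
So the additive constants in (6) are absorbed for large $n$. □

COROLLARY. *Under the assumptions of Theorem 3, the following hold.*

(a) *If at most $l$ weights are below $1/2$, then $\mathcal C=O(l+\sqrt n\log(1/\varepsilon))$.*

(b) *If $l$ weights equal $\pi$, where $1\le l\le n/2$, and the others are equal to each other, then*
$$\mathcal C=\Theta\big(\min\{n,\sqrt n\log(1/\varepsilon)\}+\min\{l,\sqrt l\log(1/\pi)\}\big).$$

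(c) *The largest value of $\mathcal C$ over starts with smallest weight $\pi$ is $\Theta(\min\{n,\sqrt n\log(1/(\pi\varepsilon))\})$.*

PROOF. The upper bounds follow by taking $k=0$, $l$ or $n$ in (1), since $\sum_{j\le l}j^{-1/2}\le2\sqrt l$.

In (b), the first term is a lower bound by (10). For the second, either $k^*\ge l/2$, or the sum in (1) is at least $\sqrt{l/2}\,\log(1/\pi^2)$. The lower bound in (c) is (b) with $l=\lfloor n/2\rfloor$. □

*Remarks.*

1. The hard problems have $Q=0$ and $AA^T=I$. For them, a call with $H=I$ yields any product $Au$ or $A^Ty$. The lower bound therefore remains valid if products with $A$, $A^T$ and $Q$ are allowed and counted as calls.
2. The data of the hard problems are real numbers, and no bound on their encoding length is claimed. The constants are large and have not been optimized.

## 5. THE DIRECTION WITH AN UNWEIGHTED ELLIPSOID

Remark 4 in Section 2 of [4] considers the direction in which the barrier term is weighted and the ellipsoid is not. It is the call with $H=\vartheta X^{-2}$, $r=\lambda w^2/x-z$ and $d=0$, that is,
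$$x\,\Delta z+\vartheta\,\Delta x/x=\lambda w^2-xz,\qquad(\Delta x,\Delta z)\in\mathcal M.\tag{11}$$
Its polynomiality was left open there. It is polynomial in the sense of [4], where the bound may depend on $1/\pi$. The point is to take $\vartheta$ as large as the largest entry of $\lambda w^2$. Let $\chi=w_n^2/\pi^2\le n/\pi^2$.

THEOREM 4. *Start with $\lambda=1$. In each iteration take the full step* (11) *with $\vartheta=\lambda w_n^2$, and then multiply $\lambda$ by $1-\theta$, where $\theta=1/(6\chi^2\sqrt n)$. All iterates are strictly feasible, and the gap is at most $\varepsilon n$ after $\lceil6\chi^2\sqrt n\log(2/\varepsilon)\rceil$ iterations.*

PROOF. We show that $\rho=xz-\lambda w^2$ satisfies $\|\rho\|\le\lambda\pi^2/2$ at the beginning of each iteration. Initially $\rho=0$.

Let $u=\Delta x/x$. By (3), the two terms on the left of (11) have nonnegative inner product. Hence $\vartheta\|u\|\le\|\rho\|$, and so $|u_i|\le1/(2\chi)$. The new point is
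$$x^+=x(e+u)>0,\qquad z^+=(\lambda w^2-\vartheta u)/x>0,$$
and
$$x^+z^+-\lambda w^2=-\big(e-w^2/w_n^2+u\big)\,\vartheta u .$$
The entries of the bracket have modulus at most $1-1/(2\chi)$. Since $\|w^2\|\le\chi\pi^2\sqrt n$,
$$\|x^+z^+-(1-\theta)\lambda w^2\|\le\frac{\lambda\pi^2}2\Big(1-\frac1{2\chi}+2\theta\chi\sqrt n\Big)\le(1-\theta)\frac{\lambda\pi^2}2 .$$

So the invariant is preserved. It implies $x^Tz\le\lambda n+\sqrt n\|\rho\|\le2\lambda n$, and the iteration bound follows. □
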